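# The Limits of Convex Learning: A Tight Exponent for Ranking the Most Probable Sentence

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex learning trains a text generation model to place its probability on the most probable sentence without first estimating the data distribution. We ask how far this approach can be improved by changing the loss.

We study sentences of length $T$ drawn from an equal mixture of two product distributions on disjoint vocabularies of size $W$, where the mode leads every other sentence by a factor $W^{\delta}$ per differing token. The loss may be any real-valued function of a one-hot prediction and $R=W^r$ references, with $r\le 1-\delta$. For the best loss, the worst-case number of examples needed to rank the mode above a given competitor is
$$W^{\left((\sqrt{1-r}-\sqrt{\delta})^2+o(1)\right)T}$$
as $W,T\to\infty$ with $\min(R,T)=W^{o(1)}$. The lower bound also holds for selecting the mode among all sentences.

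With one reference, convex losses have exponent $1-\delta$. For ranking, this can be improved to $(1-\sqrt\delta)^2$ and no further. On the same data, a teacher trained by maximum likelihood finds the mode from $O(W^{1-\delta}\log WT)$ sentences. We also prove an exponential lower bound for convex-composition losses with non-autoregressive and bigram models under greedy decoding.

## 1 Introduction

In closed-ended tasks such as machine translation, a system returns one output, and a common target is the most probable sentence under the data distribution. There are two ways to train a model that emits this sentence directly. Sequence-level knowledge distillation fits a teacher by maximum likelihood estimation (MLE), decodes it, and trains a student on the result [2]. Convex learning, introduced by Shao et al. [1], uses a single loss whose optimum is the one-hot distribution on the mode.

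The second route needs no teacher, and the experiments in [1] find that the two routes have similar effects. Its known difficulty is that the training signal is proportional to the probability of a whole sentence. Shao et al. respond with convex-composition losses, which give up the one-hot optimum.

This leaves open whether a better loss could keep the one-hot optimum and be cheap to train. Such a loss might give credit for partial matches, use unbounded weights, or compare several references. Its task might also become easier when the mode leads by a wide margin.

We prove a lower bound that allows all of these changes. It holds on data whose mode is easy to learn, so it measures the cost of training directly towards the mode. Our results are as follows.

- **Uniqueness.** Consider a single-reference loss whose best one-hot prediction is the mode on all bigram data with probabilities at least half of uniform. With at least three tokens, it is equivalent to the convex loss on one-hot predictions (Theorem 1).
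- **A tight exponent.** On two-style data with a separated mode, other losses are possible. We determine their optimal ranking exponent in terms of the margin and the number of references, for large $W$ and $T$ with $\min(R,T)=W^{o(1)}$ (Theorems 2 and 3). This is our main result.
- **Convex composition.** On an explicit distribution, exponentially many sentences are needed when non-autoregressive or bigram models are trained with these losses and decoded greedily (Theorem 4).
- **Separation from distillation.** In the regime of the main result, the exponent vanishes only when $R=W^{1-\delta-o(1)}$. Up to a factor $W^{o(1)}\log T$, one loss term then holds enough references to train the teacher (Theorem 5 and Corollary 2).

## 2 Preliminaries

### 2.1 Convex Learning

We fix one input context and omit it. Sentences belong to $\mathcal V^T$, the data distribution is $p$, and its most probable sentence is $y^*$. The framework of [1] uses
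$$\mathcal L_f(\theta)=-\mathbb E_{x\sim p}\,[f(p_\theta(x))]$$
with $f$ strictly increasing. MLE is the case $f=\log$. If $f$ is convex on $[0,1]$, the optimal distribution is one-hot at $y^*$ [1, Theorem 2]. The experiments in [1] use the convex composition $f(u)=u^{k/T}$.

For convex $f$, the loss of the one-hot prediction $y$ on a reference $x$ is
$$-f(0)-(f(1)-f(0))\,\mathbf 1[x=y]. \tag{1}$$
All convex losses therefore rank one-hot predictions by counting exact matches.

### 2.2 Text Generation Models

A non-autoregressive (NAR) model is a product distribution over positions. A bigram model is an autoregressive model in which each token depends on its position and on the preceding token. Greedy decoding picks a most probable token at each step, which for NAR models is argmax decoding. The exact mode of a bigram model can be found with the Viterbi algorithm.

## 3 Approach

We first define a framework that contains all real-valued losses on one-hot predictions. We then study these losses without and with a margin, and finally turn to convex composition. All proofs are in Appendix A.

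### 3.1 General Learning Framework

A training example $X=(x^1,\dots,x^R)$ consists of $R$ independent references from $p$. A *loss* is any real-valued function $\ell(y,X)$, read as the loss of the one-hot prediction $y$. On $n$ independent examples, the training loss is
$$\mathcal L_n(y)=\sum_{i=1}^n\ell(y,X_i).$$

We assume no convexity, symmetry or bound on the range. The framework includes convex losses and expected-reward objectives with any reference-based metric. The one-hot prediction can also be replaced by any fixed target attached to $y$, such as a label-smoothed one.

Our main results use two assumptions. Let $d$ denote Hamming distance, and fix $\delta\in(0,1)$.

**Assumption 1 (Two Styles).** The vocabulary is a fixed disjoint union $\mathcal V_1\cup\mathcal V_2$ with $|\mathcal V_1|=|\mathcal V_2|=W$. The data distribution is $p=\frac12(p_1+p_2)$, where $p_i$ is a product distribution on $\mathcal V_i^T$.

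**Assumption 2 (Separated Mode).** Every sentence $y$ satisfies $p(y)\le W^{-\delta\,d(y,y^*)}\,p(y^*)$.

Assumption 1 is a minimal form of the multi-modality that troubles NAR models. Assumption 2 excludes near ties. Let $\mathcal D_\delta$ be the set of distributions satisfying both. A loss may depend on $W,T,R,\delta$ and the vocabulary split.

**Definition.** The *ranking complexity* $N(\ell)$ is the least $n_0\ge1$ such that
$$\Pr[\mathcal L_n(y^*)<\mathcal L_n(y)]\ge0.99\qquad\text{for all }p\in\mathcal D_\delta,\ y\ne y^*,\ n\ge n_0 .$$
It is infinite if no such $n_0$ exists. The *selection complexity* $N_{\rm all}(\ell)$ is defined in the same way, with "for all $y\ne y^*$" inside the probability.

Since $N(\ell)\le N_{\rm all}(\ell)$, a lower bound on ranking also bounds the data needed to make $y^*$ the unique minimizer of the training loss.

### 3.2 Loss with One-hot Optimum

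Without a margin, there is no freedom in the choice of a single-reference loss. This is known when all data distributions are allowed [6, 7]. It remains true for bigram data in which every transition is frequently observed.

**Theorem 1.** *Let $R=1$, $T\ge2$ and $V=|\mathcal V|\ge3$. Consider the bigram distributions that have a unique mode and whose initial and transition probabilities are all at least $1/(2V)$. Suppose that for each of them, $y^*$ is the unique minimizer of $\mathbb E_{x\sim p}\,\ell(y,x)$. Then*
$$\ell(y,x)=h(x)-c\,\mathbf 1[x=y]$$
*for some function $h$ and constant $c>0$.*

Such a loss prefers $y^*$ to another sentence only if $y^*$ occurs in the training set. This event has probability at most $n\,p(y^*)$.

### 3.3 Loss on Separated Data

#### 3.3.1 Theoretical Analysis

The proof of Theorem 1 relies on near ties. Under Assumption 2, many losses have the correct optimum, and we ask how efficient the best one is. Define
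$$\Phi(\delta,r)=\left(\sqrt{1-r}-\sqrt\delta\right)^2,\qquad 0\le r\le1-\delta .$$

**Theorem 2.** *For every $\delta\in(0,1)$ and $\varepsilon>0$, there are $\eta>0$, $W_0$ and $T_0$ with the following property. Let $W\ge W_0$, $T\ge T_0$ and $R=W^r$, where $0\le r\le1-\delta$ and $\min(R,T)\le W^\eta$. Then every loss satisfies*
$$N(\ell)\ge W^{(\Phi(\delta,r)-\varepsilon)T}.$$

The condition on $\min(R,T)$ covers a bounded number of references with arbitrarily long sentences. It also covers polynomially many references when sentences are short relative to the vocabulary.

The proof builds two families in $\mathcal D_\delta$ whose modes lie in opposite styles. The winning style has a favored token at every position. The losing style has favored tokens only on a smaller set of positions, selected by an error-correcting code.

After averaging over each family, the two distributions of an example agree exactly unless the example contains many tokens from two small sets. A sum of per-example losses cannot reliably separate families with such close averages. A teacher can, because it pools the examples before deciding which positions matter.

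#### 3.3.2 A Matching Loss

Let $C_t(v)$ be the number of references in $X$ with token $v$ at position $t$. Define
$$\ell^\star(y,X)=-\prod_{t=1}^T\Big(1+\frac WR\,C_t(y_t)\Big)\quad\text{for }y\in\mathcal V_1^T\cup\mathcal V_2^T, \tag{2}$$
and let $\ell^\star(y,X)=0$ for sentences that mix the styles. This loss gives multiplicative credit for partial matches. It does not depend on $\delta$.

**Theorem 3.** *For every $\delta\in(0,1)$ and $\varepsilon>0$, there are $W_0$ and $T_0$ such that, for $W\ge W_0$, $T\ge T_0$ and $R=W^r$ with $0\le r\le1-\delta$,*
$$N(\ell^\star)\le W^{(\Phi(\delta,r)+\varepsilon)T}.$$

The two theorems and the continuity of $\Phi$ give the exact exponent.

**Corollary 1.** *Fix $\delta$ and $r\in[0,1-\delta]$, and let $R=\lfloor W^r\rfloor$. If $W,T\to\infty$ with $\min(R,T)=W^{o(1)}$, then*
$$\min_\ell N(\ell)=W^{(\Phi(\delta,r)+o(1))T}.$$

### 3.4 Loss with Convex-composition Function

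The optimum of a convex-composition loss need not be one-hot, so these losses require a separate argument.

Let $T=3m$, and take the vocabulary $\{0,1,\dots,V\}$ with $V\ge7$. A sentence consists of $m$ independent phrases. Each phrase is $(0,1,1)$ with probability $a=2/(V+2)$, and is $(0,2,c)$ with probability $a/2$ for each $c\in\{1,\dots,V\}$. This is a bigram distribution, and its mode repeats $(0,1,1)$.

Call $f$ *admissible* if it is continuous on $(0,1]$ and has a positive derivative on $(0,1)$. We set $f(0)=\lim_{u\downarrow0}f(u)$, which may be $-\infty$. Both composition families of [1] are admissible for $k>0$.

**Theorem 4.** *Draw $n\geq1$ sentences $x_1,\dots,x_n$ from this distribution, and let $0<\beta\le\frac12$. With probability at least $1-n2^ma^{\beta m}$, the following holds for all admissible $f$ simultaneously. Greedy decoding of any maximizer of $\sum_if(p_\theta(x_i))$, over NAR models or over bigram models, gets fewer than $2\beta m$ phrases of the mode right.*

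*In contrast, $O(V\log VT)$ sentences suffice for the exact mode of the bigram MLE to be $y^*$ with probability $0.99$.*

Taking $\beta=\frac12$ shows that greedy recovery of $y^*$ with probability $\frac12$ requires $n\ge\frac12\big((V+2)/8\big)^{T/6}$. This holds even if $f$ is tuned after seeing the data.

## 4 Comparison with Knowledge Distillation

We return to $\mathcal D_\delta$. The *teacher* is the MLE within the family of Assumption 1. It counts tokens by style and position. Its exact mode is found by comparing the best sentences of the two styles, and a student can be trained on that sentence.

**Theorem 5.** *There is an absolute constant $C$ such that the following hold whenever $W^\delta\ge8$.*

1. *For $R=1$, the convex loss (1) satisfies*
$$W^{(1-\delta)T}\le N(\ell)\le N_{\rm all}(\ell)\le C\,T\log W\cdot W^{(1-\delta)T}.$$
2. *For every $p\in\mathcal D_\delta$, a teacher trained on at least $CW^{1-\delta}\log(WT)$ sentences has unique mode $y^*$ with probability at least $0.995$.*

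**Corollary 2.** *In the limit of Corollary 1 with $r<1-\delta$, every loss has $N_{\rm all}(\ell)\ge W^{\Omega(T)}$. If instead $W^\delta\ge8$ and $R\ge CW^{1-\delta}\log(WT)$, some loss has $N_{\rm all}(\ell)=1$.*

Table 1 summarizes the comparison. For a large fixed vocabulary and one reference, distillation needs a number of sentences logarithmic in $T$, while every loss on one-hot predictions needs a number exponential in $T$.

*Table 1: Data requirements on $\mathcal D_\delta$, in the limit of Corollary 1.*

| Method | Task | Data |
|---|---|---|
| Convex loss, $R=1$ | ranking or selection | $W^{(1-\delta+o(1))T}$ sentences |
| Best loss, $R=1$ | ranking | $W^{((1-\sqrt\delta)^2+o(1))T}$ sentences |
| Best loss, $R=\lfloor W^r\rfloor$ | ranking | $W^{(\Phi(\delta,r)+o(1))T}$ examples |
| MLE teacher | selection | $O(W^{1-\delta}\log WT)$ sentences |

These results have three limitations.

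- Theorem 3 compares the mode with one competitor at a time. We do not determine the exact exponent of selection. For $R=1$ it lies between $(1-\sqrt\delta)^2$ and $1-\delta$, so convex learning is optimal in the exponent as $\delta\to0$.
- Theorem 2 is a worst-case statement in which the hard distribution may depend on the loss. Its constant $W_0$ is far above practical vocabulary sizes.
- Theorem 2 does not cover objectives that learn auxiliary quantities together with the prediction. The teacher is one such method.

## 5 Related Work

**Alternative Loss Functions** Shao et al. [1] analyze the optimal distributions of convex and convex-composition losses and compare them with distillation experimentally. Gushchin et al. [3] study the sequence-level power loss for factorized models. They show that, for suitable exponents, its population optimum selects one of several groups of outputs with disjoint tokens, a structure close to Assumption 1. Lin and Ie [4] bound the time that gradient flow needs to escape a small initial probability under power losses. These results concern particular families of losses. Theorem 2 is a finite-sample bound for every loss on one-hot predictions.

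**Elicitation of the Mode** The closest predecessors of Theorem 1 are Lambert and Shoham [6] and Gneiting [7], who show that zero-one loss is essentially the only consistent loss for the mode over all distributions on a finite set. Impossibility results for continuous outcomes appear in [8, 9]. For convex surrogates, Nueve et al. [10] trade consistency against dimension, and Osokin et al. [11] exhibit exponential factors in the calibration of a quadratic surrogate for zero-one loss. Losses with several observations were introduced in [12], and [13] shows that they can outperform indirect estimation. Our mixture argument is a finite-sample version of the classical principle that elicitable properties have convex level sets [14].

**Distillation and Sharpening** Zhou et al. [15] use mixtures of target languages to show empirically that distillation selects among modes, which also motivates Assumption 1. Huang et al. [5] prove that, for a worst-case model class, every sharpening algorithm needs a number of samples that grows with the inverse probability of the mode. Their bound applies to all algorithms. On our class a simple algorithm succeeds, and the exponential cost comes from the form of training.

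**Techniques** Matching moments through Chebyshev polynomials is standard in functional estimation [16], as is obtaining limited independence from linear codes [17]. Lemma 1 uses the fourth moment method [18] and Harris's inequality [19]. What is new here is their use against unrestricted losses, together with the matching loss (2).

## 6 Conclusion

We determined how far a change of loss can improve convex learning at ranking the mode of separated two-style data. For large vocabularies and long sentences, partial matches reduce the single-reference exponent from $1-\delta$ to $(1-\sqrt\delta)^2$, and no loss on one-hot predictions does better. When $T=W^{o(1)}$, further references remove the exponential cost only once there are essentially enough of them to train a teacher. On these data, estimating the distribution first is exponentially cheaper than training directly towards its mode.

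## References

[1] C. Shao, Z. Ma, M. Zhang, Y. Feng. Beyond MLE: Convex learning for text generation. NeurIPS, 2023.

[2] Y. Kim, A. Rush. Sequence-level knowledge distillation. EMNLP, 2016.

[3] N. Gushchin, D. Baranchuk, A. Korotin. Alpha diffusion language models: Factorization alone is not the problem. arXiv:2609.38066, 2026.

[4] C.-C. Lin, E. Ie. How fast should a model commit to supervision? Training reasoning models on the Tsallis loss continuum. arXiv:2604.25907, 2026.

[5] A. Huang et al. Self-improvement in language models: The sharpening mechanism. arXiv:2412.01951, 2024.

[6] N. Lambert, Y. Shoham. Eliciting truthful answers to multiple-choice questions. EC, 2009.

[7] T. Gneiting. When is the mode functional the Bayes classifier? arXiv:1704.08979, 2017.

[8] K. Dearborn, R. Frongillo. On the indirect elicitability of the mode and modal interval. arXiv:1804.07742, 2018.

[9] C. Heinrich-Mertsching, T. Fissler. Is the mode elicitable relative to unimodal distributions? arXiv:2109.00464, 2021.

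[10] E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

[11] A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NeurIPS, 2017.

[12] S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. COLT, 2017.

[13] R. Frongillo, N. Mehta, T. Morgan, B. Waggoner. Multi-observation regression. arXiv:1802.09680, 2018.

[14] K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.

[15] C. Zhou, G. Neubig, J. Gu. Understanding knowledge distillation in non-autoregressive machine translation. ICLR, 2020.

[16] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[17] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

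[18] B. Berger. The fourth moment method. *SIAM Journal on Computing*, 1997.

[19] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

## A Proofs

Under Assumption 1, call the style containing $y^*$ *winning* and the other *losing*. Let $a_t$ be the probability of $y_t^*$ at position $t$ in the winning style. Let $b_t$ be the largest token probability at position $t$ in the losing style. Assumption 2 is equivalent to the following two conditions:

- **(S1)** Every other token at position $t$ of the winning style has probability at most $W^{-\delta}a_t$.
- **(S2)** $\prod_tb_t\le W^{-\delta T}\prod_ta_t$.

We always have $a_t,b_t\ge1/W$. Condition (S1) gives $a_t\ge W^{\delta-1}/2$, and (S2) gives $p(y^*)\ge W^{-(1-\delta)T}/2$.

We use the Chernoff bound in the following form. If $\hat\pi$ is the frequency of an event of probability $\pi$ in $n$ independent trials, then for every $u>0$ with $u\ge\pi$,
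$$\Pr\big[|\hat\pi-\pi|\ge u/3\big]\le2e^{-nu/27}. \tag{3}$$

### A.1 Proof of Theorem 1

Call two sentences *adjacent* if they differ at every position. Fix adjacent $y$ and $z$, and put
$$F=\mathbb E_{x\sim p}[\ell(z,x)-\ell(y,x)].$$

Consider the following bigram distribution. The first token is uniform. At each position $t\ge2$, the transitions $y_{t-1}\to y_t$ and $z_{t-1}\to z_t$ have probability $3/(2V)$. The remaining mass in those two rows is spread evenly, and all other rows are uniform.

Since $V\ge3$, every entry exceeds $1/(2V)$. The sentences $y$ and $z$ tie and are strictly more probable than all others. Hence, in a neighborhood of these parameters, $F$ has the sign of $p(y)-p(z)$ whenever that difference is nonzero.

Let $\pi$ be the initial distribution and $P$ the transition parameters. Write
$$F=\sum_v\pi(v)F_v(P),\qquad p(y)-p(z)=\pi(y_1)A(P)-\pi(z_1)B(P).$$
Fix $P$ close to its base value. Both expressions are linear forms in $\pi$. By homogeneity, the sign relation holds on an open cone that meets the kernel of the second form. By continuity, the first form vanishes on a relatively open part of that kernel. Therefore
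$$F=c(P)\,(p(y)-p(z))\quad\text{with }c(P)>0 .$$

Parametrize each row by $V-1$ of its entries, including the entry used by $y$ or $z$ if there is one. Then $A$ and $B$ are monomials in disjoint variables. The identity $F_{y_1}B=-F_{z_1}A$ holds on an open set, so it holds as a polynomial identity, and $A$ divides $F_{y_1}$.

For each $t\ge2$, the total degree in the variables of position $t$ is at most one for $F_{y_1}$ and exactly one for $A$. The quotient $c(P)$ is thus a constant $c_{yz}>0$.

The identity $F=c_{yz}(p(y)-p(z))$ now extends polynomially to all bigram distributions. Applying it to point masses gives
$$\ell(z,x)-\ell(y,x)=c_{yz}\big(\mathbf 1[x=y]-\mathbf 1[x=z]\big)\quad\text{for all }x. \tag{4}$$

Summing (4) around a simple cycle of the adjacency graph shows that all edges of the cycle have the same constant. The graph is connected, because any two sentences have a common neighbor when $V\ge3$. It is also vertex-transitive. A leaf of a spanning tree is not a cut vertex, so no vertex is.

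Any two edges that share a vertex therefore lie on a simple cycle, and all the constants equal one value $c$. By (4), the function $\ell(y,x)+c\,\mathbf 1[x=y]$ does not depend on $y$. ∎

### A.2 Proof of Theorem 2

The first two lemmas handle losses of arbitrary range. The next two provide the hard distributions. Write $\operatorname{clip}(z)=\max(-1,\min(1,z))$.

**Lemma 1.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. real random variables with $\Pr[\sum_{i\le n}Z_i>0]\ge0.99$ for all $n\ge n_0$. Let $U=\operatorname{clip}(Z)$ and $\psi=\mathbb EU^2$. If $\psi\le1/(100n_0)$, then $\mathbb EU\ge\psi/100$.*

*Proof.* The hypothesis forces $\psi>0$. Suppose that $\mathbb EU<\psi/100$. Take $n=\lceil1/\psi\rceil\ge n_0$, so that $1\le n\psi\le1.01$.

Let $Y=-\sum_{i\le n}\operatorname{clip}(Z_i)$ have mean $M$ and variance $v$. Then $M>-0.0101$, and
$$Q:=\mathbb EY^2=M^2+v\ge n\psi\ge1 .$$
Since $|\mathbb EU|\le\sqrt\psi\le0.1$, each centered summand has absolute value at most $1.1$. Expanding the fourth moment and using $|M|v\le\frac{2}{3\sqrt3}Q^{3/2}$ gives
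$$\mathbb EY^4\le M^4+6M^2v+4.4|M|v+3v^2+1.21v\le3Q^2+1.7Q^{3/2}+1.21Q\le6Q^2 .$$

By Hölder's inequality, $\mathbb E|Y|\ge Q^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{Q/6}$. Thus
$$\mathbb E\max(Y,0)=\tfrac12(\mathbb E|Y|+M)\ge0.19\sqrt Q .$$
The Cauchy–Schwarz inequality now gives $\Pr[Y>0]\ge0.036$.

Since $\Pr[Z>1]\le\psi\le0.01$, we also have
$$\Pr[Z_i\le1\text{ for all }i\le n]\ge(1-\psi)^{1/\psi+1}\ge0.99^{101}>0.36 .$$

Both events are decreasing in $(Z_1,\dots,Z_n)$. Harris's inequality [19] states that decreasing events of independent real random variables are nonnegatively correlated. The two events therefore occur together with probability at least $0.036\cdot0.36>0.01$. When they do, $\sum_iZ_i\le-Y<0$, which contradicts the hypothesis. ∎

**Lemma 2.** *Let $\bar P$ be a distribution on a finite set. Let $\mathcal P_+$ and $\mathcal P_-$ be finite families of distributions whose members satisfy $P\le\Lambda\bar P$ pointwise. Suppose each family has a mixture within total variation distance $\tau$ of $\bar P$. Let $\Delta$ be a real function such that, for i.i.d. $X_i\sim P$,*
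$$\Pr\Big[\pm\sum_{i\le n}\Delta(X_i)>0\Big]\ge0.99\qquad\text{for all }P\in\mathcal P_\pm,\ n\ge n_0 .$$
*Then $20000\,\Lambda\tau n_0\ge1$.*

*Proof.* A union bound gives $P(\Delta\ne0)\ge0.99/n_0$ for every member $P$. Hence $\bar P(\Delta\ne0)\ge0.99/(\Lambda n_0)$.

The function $\kappa\mapsto\mathbb E_{\bar P}\operatorname{clip}(\Delta/\kappa)^2$ is continuous on $(0,\infty)$. It equals $\bar P(\Delta\ne0)$ for small $\kappa$ and tends to zero for large $\kappa$. Choose $\kappa$ so that $U=\operatorname{clip}(\Delta/\kappa)$ satisfies
$$\mathbb E_{\bar P}U^2=\frac1{100\Lambda n_0}.$$

Every member then has $\mathbb E_PU^2\le1/(100n_0)$. Lemma 1, applied to $\pm\Delta/\kappa$, gives
$$\mathbb E_P[\pm U-U^2/100]\ge0\qquad\text{for }P\in\mathcal P_\pm .$$
These inequalities pass to mixtures. Each integrand takes values in an interval of length $2$, so
$$\mathbb E_{\bar P}[\pm U-U^2/100]\ge-2\tau .$$
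Adding the two inequalities gives $\mathbb E_{\bar P}U^2\le200\tau$, which is the claim. ∎

**Lemma 3.** *Let $q=2^k$, $s=\lceil T/k\rceil$ and $1\le j<T-2s$. There is a random set $A\subseteq\{1,\dots,T\}$ such that $|A|\le j+2s$ always, and any $j$ of the events $\{t\in A\}$ are independent, each with probability $1/q$.*

*Proof.* Note that $q^s\ge2^T$. Choose $v_1,\dots,v_T$ independently and uniformly from $\mathbb F_q^{j+s}$. A fixed set of $j$ of these vectors is linearly dependent with probability at most
$$\sum_{i=0}^{j-1}q^{i-j-s}<q^{-s}\le2^{-T}.$$
We can therefore fix the vectors so that any $j$ of them are linearly independent.

For $c\in\mathbb F_q^T$ and $z\in\mathbb F_q^{j+s}$, let $A_z=\{t:\langle v_t,z\rangle=c_t\}$. For uniform $c$, the probability that some $z$ has $|A_z|>j+2s$ is at most
$$q^{j+s}\,2^T\,q^{-(j+2s+1)}<1 .$$
Fix $c$ for which this does not happen, and take $A=A_z$ with $z$ uniform. ∎

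**Lemma 4.** *Let $q\ge2$ and $L\ge1$ be integers, and let $K=16qL^2$. There are a set $\Xi\subset[1,K]$ of $L+1$ points, a distribution $\nu_+$ on $\Xi$, and a distribution $\nu_0$ on $\Xi\cup\{0\}$ such that:*

1. *$\nu_+$ and $\nu_0$ have the same moments up to order $L$;*
2. *$\nu_0(\Xi)\le1/q$;*
3. *every point of $\Xi\cup\{0\}$ has $\nu_0$-mass at least $1/(4q(L+1))$.*

*Proof.* Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$, and put
$$P(\xi)=\mathrm{Ch}_L\Big(\frac{K+1-2\xi}{K-1}\Big).$$
Let $\Xi=\{\xi_0<\dots<\xi_L\}$ be its extremal points in $[1,K]$, so that $P(\xi_i)=(-1)^i$.

Define the Lagrange weights $w_i=\prod_{l\ne i}\xi_l/(\xi_l-\xi_i)$. They have signs $(-1)^i$, and $\sum_iw_i\varphi(\xi_i)=\varphi(0)$ for every polynomial $\varphi$ of degree at most $L$. In particular $\sum_iw_i=1$, and
$$\sum_i|w_i|=P(0)=\cosh\Big(L\ln\frac{\sqrt K+1}{\sqrt K-1}\Big)\le\cosh\frac{4L}{\sqrt K}\le1+\frac1q .$$
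The negative part $w^-$ therefore has total mass at most $1/(2q)$.

The positive part $w^+$ has the same moments of orders $0,\dots,L$ as the sum of $w^-$ and a unit mass at zero. Add mass $1/(2q(L+1))$ at each point of $\Xi$ to both measures. Their common total mass lies in $[1,2]$, and normalizing gives $\nu_+$ and $\nu_0$. ∎

*Proof of Theorem 2.*

**Step 1: parameters.** Set
$$k=\lceil14/\varepsilon\rceil,\qquad q=2^k,\qquad\eta=\delta/(4k),\qquad T_0=k .$$
Choose $W_0$ so that every $W\ge W_0$ satisfies $(16q)^k\le W^{\delta/2}$ and $40000e(8q)^2\le W^{\varepsilon/4}$. Define
$$L=\min(R,T),\qquad K=16qL^2,\qquad g=\sqrt{\delta(1-r)},\qquad G=\lceil W^g\rceil,$$
$$s=\lceil T/k\rceil,\qquad j=\lfloor(1-\delta/g)T\rfloor-3s .$$
Then $\delta\le g\le1-r$ and $s\le2T/k$. Moreover,
$$K^k\le W^\delta\le G\le W,\qquad(1-\delta/g)(1-r-g)=\Phi(\delta,r). \tag{5}$$

If $j<1$, then $\Phi(\delta,r)\le1-\delta/g\le7/k\le\varepsilon$, and the theorem only asserts that $N(\ell)\ge1$. We may therefore assume that $j\ge1$ and that $N(\ell)$ is finite.

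**Step 2: two families.** In each style, fix a *block* of $G$ tokens and mark one of them. For $\xi\in[0,K]$, define a distribution on the tokens of that style by
$$u_\xi(v)=\frac1W\cdot\begin{cases}1+(G-1)\xi/K,&v\text{ is marked},\\1-\xi/K,&v\text{ is another token of the block},\\1,&v\text{ is outside the block}.\end{cases}$$
For $\alpha,\beta\in[0,K]^T$, let $p_{\alpha,\beta}$ have first style $\bigotimes_tu_{\alpha_t}$ and second style $\bigotimes_tu_{\beta_t}$. Let $y^1$ and $y^2$ be the sentences that repeat the marked tokens of the two styles.

Using Lemmas 3 and 4, define two independent random vectors $\omega$ and $\zeta$.

- The coordinates of $\omega$ are i.i.d. with law $\nu_+$.
- To draw $\zeta$, first draw $A$ and set $\zeta_t=0$ for $t\notin A$. Independently for each $t\in A$, let $\zeta_t=\xi$ with probability $q\nu_0(\xi)$ for $\xi\in\Xi$, and let $\zeta_t=0$ otherwise.

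Any $j$ coordinates of $\zeta$ are i.i.d. with law $\nu_0$, and at most $j+2s$ coordinates are nonzero.

Let $\mathcal P_+$ consist of the distributions $p_{\omega,\zeta}^{\otimes R}$ over all possible values of $(\omega,\zeta)$. Let $\mathcal P_-$ consist of the distributions $p_{\zeta,\omega}^{\otimes R}$.

**Step 3: the modes are separated.** In the first style of $p_{\omega,\zeta}$, the marked token has probability at least $G/(KW)$ at each position, and every other token has probability at most $1/W$. In the second style, every sentence has probability at most $G^{j+2s}/W^T$. By (5) and the choice of $j$,
$$\frac{G^{T-j-2s}}{K^T}\ge G^{\delta T/g}\cdot\frac{G^s}{K^T}\ge W^{\delta T}.$$
This proves (S2). It also implies $G/K\ge W^\delta$, which proves (S1). Hence $p_{\omega,\zeta}\in\mathcal D_\delta$ with mode $y^1$. By symmetry, $p_{\zeta,\omega}\in\mathcal D_\delta$ with mode $y^2$.

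**Step 4: the mixtures are close.** Let $\bar P=\mathbb E\,p_{\alpha,\beta}^{\otimes R}$, where all $2T$ coordinates of $(\alpha,\beta)$ are i.i.d. with law $\nu_0$. By Lemma 4, every member of either family is a component of this mixture with weight at least $1/\Lambda$, where
$$\Lambda=(4q(L+1))^{2T}\le(8qW^\eta)^{2T}.$$
Thus every member satisfies $P\le\Lambda\bar P$.

Let $H(X)$ count the tokens of $X$ that lie in one of the two blocks. As a function of $(\alpha,\beta)$, the probability $p_{\alpha,\beta}^{\otimes R}(X)$ is a polynomial of total degree at most $H(X)$. Its degree in each variable is at most $R$.

If $H(X)\le j$, each monomial involves at most $j$ variables, each with exponent at most $L$. Its expectation is then the same under $(\omega,\zeta)$, under $(\zeta,\omega)$, and under the i.i.d. law defining $\bar P$. So the mixtures $\mathbb E\,p_{\omega,\zeta}^{\otimes R}$ and $\mathbb E\,p_{\zeta,\omega}^{\otimes R}$ both agree with $\bar P$ at every $X$ with $H(X)\le j$.

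Under every $p_{\alpha,\beta}^{\otimes R}$, the count $H$ is binomial with parameters $RT$ and $G/W$. Both mixtures are therefore within total variation distance
$$\tau=\Pr[H>j]\le\frac{T^{j+1}}{(j+1)!}\Big(\frac{RG}{W}\Big)^{j+1}\le(2e)^T\,W^{-(1-r-g)(j+1)}$$
of $\bar P$. Since $j+1\ge(1-\delta/g-6/k)T$, equation (5) gives
$$\tau\le(2e)^T\,W^{-(\Phi(\delta,r)-6/k)T}.$$

**Step 5: conclusion.** Apply Lemma 2 with $\Delta(X)=\ell(y^2,X)-\ell(y^1,X)$ and $n_0=N(\ell)$. We obtain
$$N(\ell)\ge\frac{W^{(\Phi(\delta,r)-6/k-2\eta)T}}{20000\,\big(2e(8q)^2\big)^T}\ge W^{(\Phi(\delta,r)-\varepsilon)T}.$$
The last step uses $6/k\le\varepsilon/2$, $2\eta\le\varepsilon/4$ and the choice of $W_0$. ∎

### A.3 Proof of Theorem 3

Write $S=-\ell^\star$ and $\lambda=W/R\ge W^\delta$. Fix $p\in\mathcal D_\delta$ and $y\ne y^*$. If $y$ mixes the styles, then $S(y,X)=0<S(y^*,X)$ for every $X$. Two cases remain.

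**Case 1: $y$ is in the losing style.** Put $A=\prod_t(Wa_t)$. Given the styles of the references, the positions are independent. Using $Wb_t\ge1$ and (S2),
$$\mathbb E\,S(y,X)\le\prod_t(1+Wb_t)\le2^TW^{-\delta T}A. \tag{6}$$
We now find a sufficiently frequent event whose contribution to the score of $y^*$ exceeds this bound.

Choose $\delta'\in(0,\delta)$ so that
$$(\sqrt h-\sqrt{\delta'})^2\le(\sqrt h-\sqrt\delta)^2+\varepsilon/2\qquad\text{for all }h\in[\delta,1].$$
Set $h=1-r$, write $Wa_t=W^{g_t}$ with $g_t\in[0,1]$, and let
$$m_t=\min(1,Ra_t)=W^{-(h-g_t)_+}.$$
We claim that some set $J$ of positions satisfies
$$\sum_{t\notin J}g_t\le\delta'T,\qquad\sum_{t\in J}(h-g_t)_+\le(\sqrt h-\sqrt{\delta'})^2\,T+1. \tag{7}$$

Let $I=\{t:g_t<h\}$. If $\sum_{t\in I}g_t\le\delta'T$, take $J$ to be the complement of $I$. Otherwise, let $\bar g>0$ be the average of $g_t$ over $I$. Remove the $\lfloor\delta'T/\bar g\rfloor$ positions of $I$ with the smallest $g_t$, and let $J$ contain all other positions.

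The removed positions have average at most $\bar g$, which gives the first inequality. At most $(1-\delta'/\bar g)T+1$ positions of $I$ remain, and their average is at least $\bar g$. The second inequality then follows from
$$(1-\delta'/\bar g)(h-\bar g)=h+\delta'-\bar g-h\delta'/\bar g\le(\sqrt h-\sqrt{\delta'})^2 .$$

Call an example *good* if $C_t(y_t^*)\ge\max(1,Ra_t)/4$ for all $t\in J$. With probability at least $\frac12$, at least $R/2$ references have the winning style. Given any such assignment of styles, the counts $C_t(y_t^*)$ are independent binomials with means $\mu_t\ge Ra_t/2$. The Paley–Zygmund inequality gives
$$\Pr[C_t(y^*_t)>\mu_t/2]\ge\frac{\mu_t}{4(1+\mu_t)}\ge\frac{m_t}{12}.$$
An integer count exceeding $\mu_t/2$ is at least $\max(1,Ra_t)/4$.

An example is thus good with probability at least $\pi$, and a good example has $S(y^*,X)\ge\rho$, where
$$\pi=\frac12\prod_{t\in J}\frac{m_t}{12},\qquad\rho=\prod_{t\in J}\frac{Wa_t}{4m_t}.$$
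By (7),
$$\pi\ge\tfrac12\,12^{-T}\,W^{-(\Phi(\delta,r)+\varepsilon/2)T-1},\qquad\pi\rho\ge\tfrac12\,48^{-T}\,W^{-\delta'T}A. \tag{8}$$

Let $n\ge800/\pi$. By Chebyshev's inequality, at least $n\pi/2$ examples are good, except with probability $0.005$. In that event $\sum_iS(y^*,X_i)\ge n\pi\rho/2$. By (6), (8) and Markov's inequality,
$$\Pr\Big[\sum_iS(y,X_i)\ge n\pi\rho/2\Big]\le4\big(96\,W^{-(\delta-\delta')}\big)^T .$$
This is at most $0.005$ for large $W$, which settles Case 1.

**Case 2: $y$ is in the winning style.** Assume that $W^{\delta/4}\ge2$. Let $D$ be the set of positions where $y$ and $y^*$ differ. For one example, put $s_t=C_t(y_t^*)+C_t(y_t)$ for $t\in D$. Call $t\in D$ *active* if $s_t\ge1$, and let $d$ be the number of active positions.

Examples with $d=0$ give the two sentences equal scores. If $n\ge12W$, the probability that all examples have $d=0$ is at most $(1-1/(2W))^n\le e^{-6}$.

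In every example, condition on the styles, on the tokens outside $D$, and on which references carry a token of $\{y_t,y_t^*\}$ at each $t\in D$. By (S1), each of these tokens independently equals $y_t$ with probability at most $W^{-\delta}$. Give each example with $d\ge1$ the weight
$$w=W^{-\delta d/2}\prod_{t\notin D}\big(1+\lambda C_t(y_t^*)\big)\prod_{t\in D}(1+\lambda s_t),$$
which is fixed by the conditioning.

At an active position, $\lambda s_t\ge W^\delta$, so
$$\mathbb E[1+\lambda C_t(y_t)]\le1+\lambda s_tW^{-\delta}\le2W^{-\delta}(1+\lambda s_t).$$
Consequently,
$$\mathbb E\,S(y,X)\le(2W^{-\delta/2})^d\,w\le2W^{-\delta/2}\,w. \tag{9}$$

Call an active position *bad* if $C_t(y_t)>s_t/2$. This has probability at most $2W^{-\delta}$. The factor $1+\lambda C_t(y_t^*)$ is at least $(1+\lambda s_t)/2$ at an active position that is not bad. At a bad position it is at least $1\ge(1+\lambda s_t)/(2W)$.

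If at most $\delta d/4$ positions are bad, then $S(y^*,X)\ge(W^{\delta/4}/2)^dw\ge w$. Markov's inequality therefore gives
$$\Pr[S(y^*,X)<w]\le8W^{-\delta}/\delta. \tag{10}$$

Suppose some example has $d\ge1$, and let $w_{\rm tot}$ be the total weight of all such examples. We apply Markov's inequality twice more.

- By (9), the total score of $y$ on these examples is at least $w_{\rm tot}/2$ with probability at most $4W^{-\delta/2}$.
- By (10), the examples with $S(y^*,X)<w$ carry more than half the weight with probability at most $16W^{-\delta}/\delta$.

Outside these events, $y^*$ has the strictly larger score. The total failure probability is at most $e^{-6}+4W^{-\delta/2}+16W^{-\delta}/\delta$, which is below $0.01$ for large $W$.

Both cases hold for all $n\ge\max(800/\pi,12W)$. By (8), the ceiling of this threshold is at most $W^{(\Phi(\delta,r)+\varepsilon)T}$ once $W$ and $T$ are large in terms of $\delta$ and $\varepsilon$. ∎

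### A.4 Proof of Theorem 4

A sentence contains at least $\beta m$ copies of $(0,1,1)$ with probability at most $2^ma^{\beta m}$. With the stated probability, every training sentence therefore contains fewer than $\beta m$ copies. Fix such a training set, an admissible $f$ and a maximizer $p_\theta$.

If $p_\theta$ is one-hot at a training sentence, the claim is immediate. Otherwise, let $I=\{i:p_\theta(x_i)>0\}$. Comparison with the uniform model shows that the objective is finite and that $I$ is nonempty. For $i\in I$, put
$$w_i=p_\theta(x_i)f'(p_\theta(x_i))>0 .$$
The terms outside $I$ already have their smallest possible value. Hence $p_\theta$ also maximizes $\sum_{i\in I}f(p_\theta(x_i))$.

Consider any next-token distribution $\rho$ of the model that is used by a sentence in $I$. It puts no mass on tokens that no such sentence uses there, since moving that mass would increase the objective. On the remaining tokens, the Lagrange condition says that
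$$\frac1{\rho(v)}\sum_{i\in I:\ x_i\text{ uses the entry }\rho(v)}w_i$$
does not depend on $v$. Thus $\rho$ is the $w$-weighted empirical distribution.

It follows that greedy decoding only visits next-token distributions used by $I$, and that it emits $0$ at the start of each phrase. In both model families, the next token is then $1$ only if $(0,1,1)$ has weighted frequency at least $\frac12$ in that phrase slot. These frequencies sum to less than $\beta m$ over all slots. Hence fewer than $2\beta m$ phrases are correct.

For the last claim, the bigram MLE makes the phrases independent and gives each phrase its empirical frequency in its slot. Apply (3) with $u=\pi$ to all $m(V+1)$ pairs of a slot and a phrase. With $O(V\log VT)$ sentences and probability $0.99$, the phrase $(0,1,1)$ has frequency above $2a/3$ in every slot, while all other phrases have frequency below $2a/3$. ∎

### A.5 Proofs of Theorem 5 and Corollary 2

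**Part 1.** Let the losing style be uniform. In the winning style, take $a_t=W^{\delta-1}$ and spread the remaining mass evenly. Conditions (S1) and (S2) hold, and $p(y^*)=W^{-(1-\delta)T}/2$. By (1), success requires that $y^*$ be observed. Therefore
$$N(\ell)\ge0.99/p(y^*)\ge W^{(1-\delta)T}.$$

For the upper bound, take any $p\in\mathcal D_\delta$. Every other sentence has probability at most $p(y^*)/8$. Apply (3) with $u=p(y^*)$ to the at most $2W^T$ sentences in the support. The mode is the unique most frequent sentence except with probability $4W^Te^{-np(y^*)/27}$. The claim follows from $p(y^*)\ge W^{-(1-\delta)T}/2$.

**Part 2.** Among $n$ sentences, each style occurs at least $n/4$ times, except with probability $2e^{-n/8}$. Condition on the styles. For each of the $2WT$ token probabilities $\pi$, apply (3) with $u=\max(\pi,W^{\delta-1}/8)$.

If $n\ge CW^{1-\delta}\log(WT)$ and $C$ is large enough, then with overall probability at least $0.995$ every estimate has error below $u/3$. In that event:

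- the token $y_t^*$ has estimate above $2a_t/3$;
- every other token of the winning style has estimate below $a_t/8+a_t/12$, because $W^{\delta-1}/8\le a_t/4$;
- every token of the losing style has estimate below $W^\delta b_t/6$, because $u\le W^\delta b_t/8$.

So $y^*$ is the unique best sentence of its style, with estimated probability above $(2/3)^T\prod_ta_t$ within that style. By (S2), every sentence of the losing style has estimated probability below $6^{-T}\prod_ta_t$ within its style. The styles have equal weights, so the teacher's mode is $y^*$. ∎

**Corollary 2.** The first claim follows from Corollary 1, since $\Phi(\delta,r)>0$ for $r<1-\delta$.

For the second, let $\hat y(X)$ be the mode of the teacher fitted to the single example $X$, with any fixed rule for ties and unseen styles. Set $\ell(y,X)=\mathbf 1[y\ne\hat y(X)]$. By Theorem 5, each example gives $\hat y(X)\ne y^*$ with probability at most $0.005$. For every $n\ge1$, Markov's inequality shows that at least half of the examples do so with probability at most $0.01$. Otherwise $y^*$ is the unique minimizer of $\mathcal L_n$. ∎
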